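\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cent}{\mathrm{Cent}}
\newcommand{\Dist}{\mathrm{Dist}}

\begin{document}

\title{The Price of One Deviant Agent\\ in Distributed Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the alignment problem of Korman and Vacus, $n$ agents on a line are subject to Gaussian drift, and each repeatedly measures, with Gaussian noise, its offset from the average of the others. If all agents have the same noise levels, a distributed weighted-average algorithm is exactly as good as a master that sees all measurements. We determine how much of this survives when a few \emph{deviant} agents have noise levels of their own. We assume that $n\ge3$ and that the noise levels are known, and we measure cost by the long-run sum of mean-square offsets. With one deviant, the worst-case ratio between the best distributed and the best centralized cost is $\Theta(\log n/\log\log n)$. With two deviants, it is infinite for every $n$. For one deviant we also determine both optimal costs up to absolute constants, for all $n$ and all noise levels. The lower bound covers nonlinear, randomized algorithms with unlimited memory, which may use their moves as signals. It rests on a limit to the speed at which a cohesive group can amplify a signal that is too weak for any of its members to detect. The bound is matched by linear algorithms. In contrast, weighted averages in which the non-deviant agents share their weights can lose a factor $\Omega(n^{2/3})$, even if the weights vary over time.
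\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Many groups stay together by sensing a single aggregate of their members' behavior. Ants that carry a load feel the total force applied to it, and a clock in a broadcast network can compare itself with the superposition of the other clocks. An individual contributes very little to such an aggregate. Yet there are situations in which the whole group should respond to one individual, such as an informed ant that has just joined the carriers~\cite{ants}, or a device whose sensor has failed and which must not be left behind.

Korman and Vacus~\cite{KV} introduced a simple model of alignment through an aggregate, and proved that in it communication is worthless. Each agent moves by a suitable fraction of its own noisy measurement, and a master holding all the measurements cannot keep the group any tighter. Their agents are identical. Thus the agent that has strayed is always the one best placed to notice, and it can come back by itself.

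This changes if one agent drifts more than the others and also senses less. The evidence of its displacement is then spread thinly over everybody else's measurements. A master can add up this evidence, but distributed agents can pool it only by moving, which disturbs their alignment. We ask the following questions.
\begin{itemize}
\item How much can communication help if one or two agents differ from the rest?
\item How fast can a group respond to one of its members while remaining cohesive?
\item Are weighted averages still the right algorithms?
\end{itemize}

\subsection{The alignment problem with deviant agents}

There are $n\ge3$ agents, numbered $0,\dots,m$, where $m=n-1$. Agent $i$ has position $\theta_{i,t}\in\mathbb R$ in round $t$. The initial positions are independent $\calN(0,\sigma_0^2)$ variables, and the value of $\sigma_0$ will not matter. The \emph{stretch} of Agent $i$ is
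\[
\tb_{i,t}=\frac1m\sum_{j\ne i}\theta_{j,t}-\theta_{i,t}.
\]
In round $t$ the agent receives a measurement $Y_{i,t}$, chooses a move $u_{i,t}$, and then drifts:
\[
Y_{i,t}=\tb_{i,t}+N_{i,t},\qquad \theta_{i,t+1}=\theta_{i,t}+u_{i,t}+X_{i,t}.
\]
The variables $N_{i,t}$ and $X_{i,t}$ are centered Gaussians, independent of each other and of the initial positions. Their standard deviations are positive and do not depend on $t$. We call this pair of standard deviations the \emph{noise levels} of Agent $i$. An instance has \emph{at most $j$ deviants} if at least $n-j$ agents, called \emph{regular}, have the same noise levels.

In a \emph{distributed} algorithm, the move of an agent is a measurable function of its own measurements so far and of random coins, which may be shared. In a \emph{centralized} algorithm, it may depend on the measurements of all agents. In both cases the algorithm may depend on $n$, on all noise levels, on the identity of the agent and on the round number.

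\begin{definition}[Cost]
The \emph{cost} of an algorithm is
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_{i=0}^m\E\big(\tb_{i,t}^{\,2}\big).
\]
For a given instance, $\Dist$ and $\Cent$ denote the infimum of the cost over distributed and over centralized algorithms, respectively.
\end{definition}

\begin{definition}[Price of deviants]
$\Pi_j(n)$ is the supremum of $\Dist/\Cent$ over all instances with $n$ agents and at most $j$ deviants.
\end{definition}

Theorem 4 of~\cite{KV} is stated for the expected absolute stretch of each agent in each round. Its proof shows that a weighted-average algorithm keeps the centralized Kalman estimate of every stretch at zero, so that this algorithm also minimizes every mean-square stretch. In our notation, it gives $\Pi_0(n)=1$.

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\subsection{Our results}

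A single deviant makes the value of communication grow with the size of the group, although very slowly. With a second deviant there is no bound at all.

\begin{theorem}\label{thm:price}
For every $n\ge3$,
\[
\Pi_1(n)\asymp\frac{\ln n}{\ln\ln n}\qquad\text{and}\qquad \Pi_2(n)=\infty .
\]
\end{theorem}

In an instance with at most one deviant, we let Agent 0 have measurement noise $M$ and drift $D$, and we let the regular agents $1,\dots,m$ have measurement noise $\sigma$ and drift $\delta$. The lower bound on $\Pi_1(n)$ is attained, up to a constant, by the instance
\begin{equation}\label{eq:hard}
\sigma=\delta=1,\qquad D=\sqrt n,\qquad M=n^2.
\end{equation}

\medskip\noindent{\bf Intuition: following a blind agent.}
In instance~\eqref{eq:hard} the deviant is practically blind, so the others must follow it. One step of its drift changes each of their measurements by about $1/\sqrt n$. The master averages $m$ measurements and detects this change in a constant number of rounds. Its cost is of order $n$.

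No regular agent can detect the change that quickly, but together they can amplify it. Suppose that each of them displaces itself by $g$ times what it has measured. The private errors nearly cancel in the average, so the common signal is multiplied by $g$, while the group spreads to a width of about $g$. Since an agent knows its own displacement, it can subtract it from its next measurement and repeat the step. After $k$ rounds, where $g^k\approx n$, the group has travelled as far as the deviant. The delay costs about $kn$ and the spread costs about $g^2n$. The best choice of $g$ gives $n\ln n/\ln\ln n$. The main challenge is to show that no cleverer use of the moves does better.

\medskip\noindent{\bf The optimal costs with one deviant.}
The first part of Theorem~\ref{thm:price} follows from a description of both optima for all parameters. Let
\begin{equation}\label{eq:BF}
\nu=\sigma^2+\delta^2,\qquad B=n(\delta^2+\delta\sigma)+D^2,\qquad
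F=\min_{k\in\{1,2,\dots\}}\Big[kD^2+n\nu\big(n^{1/k}-1\big)\Big].
\end{equation}

\begin{theorem}\label{thm:cent}
For all $n\ge3$ and $\sigma,\delta,M,D>0$, we have $\Cent\asymp B+\min\{DM,\ D\sqrt n\,\sigma\}$.
\end{theorem}

\begin{theorem}\label{thm:dist}
For all $n\ge3$ and $\sigma,\delta,M,D>0$, we have $\Dist\asymp B+\min\{DM,\ F\}$. The upper bound is achieved by a deterministic linear algorithm in which all regular agents follow the same rule.
\end{theorem}

Here $B$ pays for keeping the regular agents together and for the latest drift of the deviant. The term $DM$ is the cost of letting the deviant follow the group. The second term of each minimum is the cost of letting the group follow the deviant, and this is the only place where the two settings differ.

The gap does not require a large drift. If $\sigma=D=1$, $\delta\le1/\sqrt n$ and $M\ge n$, then $\Dist/\Cent\asymp\sqrt{\ln n}$. It does require a deviation in both noise levels: if $M=\sigma$ or $D=\delta$, then $\Dist\asymp\Cent$. These two facts are derived in Section~\ref{sec:worst}.

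\medskip\noindent{\bf Weighted-average algorithms.}
The amplification above uses memory. The memoryless rules of~\cite{KV} are polynomially worse, even if the deviant is given weights of its own.

\begin{theorem}\label{thm:wa}
Consider instance~\eqref{eq:hard}, for which $\Cent\asymp n$. Suppose that $u_{i,t}=\rho_tY_{i,t}$ for all regular agents and $u_{0,t}=\rho_{0,t}Y_{0,t}$, where $(\rho_t)$ and $(\rho_{0,t})$ are any deterministic real sequences. Then the cost is $\gtrsim n^{5/3}$.
\end{theorem}

\subsection{Related works}

The closest work is~\cite{KV}, which treats identical agents. Our cost is the usual mean-square measure of coherence in noisy consensus. This measure has been analyzed for linear feedback on various networks~\cite{BJMP,JO}, whereas our lower bounds concern arbitrary algorithms.

Spreading information from one agent through noisy observations of a population has been studied in the noisy PULL model, where each agent reads $h$ random messages from a finite alphabet in each round. Under constant noise, Boczkowski et al.~\cite{BNFK} proved that $\Omega(n/h)$ rounds are necessary. D'Archivio et al.~\cite{DKNV} achieved $O((n/h)\log n)$ rounds with high probability, by first forming weak opinions and then boosting them; see also~\cite{FHK}. Our algorithm is a linear version of this idea of listening and then amplifying. Our lower bound addresses a different obstacle. In instance~\eqref{eq:hard} the population collectively holds the information after $O(1)$ rounds, and what we bound is the amplification itself, in terms of the disagreement it creates. Moreover, the logarithm in the lower bounds discussed in~\cite{DKNV} comes from requiring success with high probability, which is not required here.

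That actions may serve as signals, so that bounds for linear controllers need not extend to all controllers, has been known since Witsenhausen's example~\cite{Wit}. Park and Sahai~\cite{PS} determined the optimal cost up to a constant factor for scalar systems with two controllers. Theorem~\ref{thm:dist} is a result of the same kind, with constants that do not depend on the number of agents. Our algorithm applies one rule to two modes whose gains differ by a factor $n$. The use of periodic controllers to tolerate a wide range of gains goes back to Khargonekar, Poolla and Tannenbaum~\cite{KPT}.

Mean-field models with a major player~\cite{HN,FC} also single out one agent. There the minor agents observe its state, directly or with noise, while here it is seen only through its $1/m$ share of an average. Finally, the proof of Lemma~\ref{lem:twin} combines two classical tools: a change of measure, and the symmetrization of self-normalized sums by random signs~\cite{Efron}.

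\section{Warm-up proofs}

This section proves Theorems~\ref{thm:cent} and~\ref{thm:wa} and the second part of Theorem~\ref{thm:price}. Let $c=n/m\in(1,3/2]$. For any two agents, $\tb_j-\tb_i=c(\theta_i-\theta_j)$.

For a vector $z$ indexed by $1,\dots,m$, we write $\mean z$ for its average and $\tilde z_i=z_i-\mean z$. With one deviant we use the coordinates
\[
f=\mean\theta,\qquad x=\theta_0-f,\qquad e_i=\theta_i-f,\qquad V=\frac1m\sum_{i=1}^m e_i^2 .
\]
Direct substitution gives
\begin{equation}\label{eq:coord}
\tb_0=-x,\qquad \tb_i=\frac xm-ce_i\quad(i\ge1),\qquad \sum_{i=0}^m\tb_i^{\,2}=cx^2+c^2mV .
\end{equation}
The drift of $x$ in one round is $X_0-\mean X$. Its variance is $D_*^2:=D^2+\delta^2/m$.

\begin{claim}\label{cl:scalar}
Let $d,r>0$.
\begin{enumerate}
\item[(a)] Suppose that a Gaussian random walk with step variance $d^2$ and known starting point is observed in each round with independent $\calN(0,r^2)$ noise. The least mean-square error in predicting its current value from the earlier observations converges to $\frac12\big(d^2+d\sqrt{d^2+4r^2}\big)\ge\max\{d^2,dr\}$.
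\item[(b)] Let $z_{t+1}=z_t-\rho(z_t+N_t)+X_t$ with $\rho=\min\{1,d/r\}$ and $\E z_0^2<\infty$. Suppose that $N_t$ and $X_t$ are centered, independent of each other and of the past, with variances at most $r^2$ and $d^2$. Then $\limsup_t\E z_t^2\le(\rho^2r^2+d^2)/\rho\le2(d^2+dr)$.
\end{enumerate}
\end{claim}

\begin{proof}
Part (a) is the limit of the scalar Kalman recursion $p\mapsto pr^2/(p+r^2)+d^2$; see~\cite{AM}. Part (b) follows from $\E z_{t+1}^2\le(1-\rho)\E z_t^2+\rho^2r^2+d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cent}]
For the upper bound, the master moves each regular agent by $\rho\tilde Y_i/c$, where $\rho=\min\{1,\delta/\sigma\}$. These moves sum to zero, and Claim~\ref{cl:scalar}(b) gives $\limsup\E V\lesssim\delta^2+\delta\sigma$. The master can read $x$ from $-Y_0$ with noise $M$, or from $m\mean Y$ with noise $\sqrt m\,\sigma$. It uses the better reading and moves the deviant as in Claim~\ref{cl:scalar}(b). This gives $\limsup\E x^2\lesssim D_*^2+D_*\min\{M,\sqrt m\,\sigma\}$. Since $D_*\le D+\delta/\sqrt m$, Eq.~\eqref{eq:coord} yields the upper bound.

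For the lower bound, reveal to the master the initial positions and all drifts of the regular agents. The master knows all moves. Hence its measurements in one round amount to one observation of the accumulated drift of the deviant, with noise $r$ given by $r^{-2}=M^{-2}+(m\sigma^2)^{-1}$. The variable $x_t$ is this accumulated drift plus a quantity known before round $t$. By Claim~\ref{cl:scalar}(a), $\liminf\E x_t^2\gtrsim D^2+D\min\{M,\sqrt n\,\sigma\}$.

Next, fix two regular agents $i,j$. Reveal instead the initial positions, the noises and drifts of all other agents, and the sums $N_{i,t}+N_{j,t}$ and $X_{i,t}+X_{j,t}$. These are independent of the corresponding differences. The only remaining observation is $Y_j-Y_i=c(\theta_i-\theta_j)+N_j-N_i$. By Claim~\ref{cl:scalar}(a), $\liminf\E(\theta_i-\theta_j)^2\gtrsim\delta^2+\delta\sigma$. As $mV=\frac1m\sum_{1\le i<j\le m}(\theta_i-\theta_j)^2$ and $m\ge2$, we get $\liminf m\,\E V\gtrsim n(\delta^2+\delta\sigma)$.
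\end{proof}

The first distributed algorithm lets the deviant follow the group.

\begin{lemma}\label{lem:DM}
With one deviant, $\Dist\lesssim B+DM$.
\end{lemma}

\begin{proof}
Let $u_i=\rho Y_i/c$ for $i\ge1$ and $u_0=\rho_0Y_0$, where $\rho=\min\{1,\delta/\sigma\}$ and $\rho_0=\min\{1,D/M\}$. The $e_i$ evolve as under the centralized algorithm above. With $a=\rho_0+\rho/n\le4/3$, we have
\[
x_{t+1}=(1-a)x_t+\rho_0N_{0,t}-\rho\mean{N_t}/c+X_{0,t}-\mean{X_t}.
\]
Since $1-(1-a)^2\ge2a/3$, it follows that
\[
\lim_t\E x_t^2\le\frac32\left(\frac{\rho_0^2M^2+D^2}{\rho_0}+\frac nm\cdot\frac{\rho^2\sigma^2+\delta^2}{\rho}\right)\lesssim D^2+DM+\delta^2+\delta\sigma.\qedhere
\]
\end{proof}

All our lower bounds for distributed algorithms examine a short interval of time. Consider a distributed algorithm with finite cost $C$, in an instance where Agent 0 has noise levels $(M,D)$. The latest drift of Agent 0 cannot be anticipated, so $C\ge D^2$.

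Fix an integer $k\ge1$ and split time into blocks of $k+1$ rounds. In some block, the expected sum of squared stretches is at most $2(k+1)C\le4kC$. We number the rounds of this block $0,\dots,k$, and condition on all coins and on everything that precedes the measurements of its round 0. For some outcome of this conditioning,
\begin{equation}\label{eq:window}
\sum_{t=0}^k\sum_{i=0}^m\E\big(\tb_{i,t}^{\,2}\big)\le4kC .
\end{equation}
We call the execution conditioned on such an outcome a \emph{$k$-window}. In a window the algorithm is deterministic, the initial positions are constants, and the noises and drifts have their original law.

\begin{lemma}\label{lem:blind}
Consider a $k$-window with $kC\le M^2/100$. For every round $t\in[k/2,k]$ and every $z\in\mathbb R$,
\[
\Pr\big(|\theta_{0,t}-z|\ge D\sqrt k/4\big)\ge1/2 .
\]
If Agent 1 also has measurement noise $M$, the same holds with $\theta_{0,t}-\theta_{1,t}$ in place of $\theta_{0,t}$.
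\end{lemma}

\begin{proof}
Modify the execution so that Agent 0 (and, for the second statement, Agent 1) receives the pure noise $N_{i,t}$ as its measurement. By the chain rule and Eq.~\eqref{eq:window}, the relative entropy of the true law of all drifts and measurements with respect to the modified law is at most $4kC/(2M^2)\le1/50$. By Pinsker's inequality, the total variation distance is at most $1/10$.

In the modified execution, the variable in question is the sum of the accumulated drift of Agent 0, which is $\calN(0,tD^2)$, and an independent variable. It therefore lies in a given interval of length $D\sqrt k/2$ with probability at most $\sqrt k/(2\sqrt{2\pi t})\le1/(2\sqrt\pi)<0.3$.
\end{proof}

\begin{proof}[Proof that $\Pi_2(n)=\infty$]
Let $M\ge1$ and $\eta=1/M$. Give Agent 0 the noise levels $(M,1)$, Agent 1 the levels $(M,\eta)$, and all other agents the levels $(\eta,\eta)$.

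Consider the $m$ quantities $\tb_2$ and $\theta_j-\theta_2$ for $j\notin\{0,2\}$. They form a linear coordinate system for configurations up to translation, so the master can adjust each of them separately. The quantity $\theta_j-\theta_2$ has drift $\sqrt2\,\eta$ and can be read from $(Y_2-Y_j)/c$ with noise at most $\sqrt2\,M$. The quantity $\tb_2$ has drift at most $\sqrt2$ and can be read with noise $\eta$. By Claim~\ref{cl:scalar}(b), each can be kept at mean square $O(1)$. Thus $\Cent$ is bounded by a function of $n$ alone.

Now take a distributed algorithm with finite cost $C\ge1$, and let $k=\lfloor512C\rfloor+1\le513C$. If $kC\le M^2/100$, then Lemma~\ref{lem:blind} and Eq.~\eqref{eq:window} give, in a $k$-window,
\[
\frac{k^2}{64}\le\sum_{t=0}^k\E(\theta_{0,t}-\theta_{1,t})^2\le2\sum_{t=0}^k\E\big(\tb_{0,t}^{\,2}+\tb_{1,t}^{\,2}\big)\le8kC,
\]
which contradicts $k>512C$. Hence $513C^2\ge M^2/100$, so $\Dist\gtrsim M$. Letting $M\to\infty$ concludes the proof.
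\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wa}]
Theorem~\ref{thm:cent} gives $\Cent\asymp n$. Suppose that the cost $C\ge n$ is finite, and consider a $k$-window with $k=\lfloor32C/n\rfloor+1\le33C/n$. Let $a_t=\rho_{0,t}+\rho_t/m$. Then $x_{t+1}$ equals $(1-a_t)x_t$ plus fresh noise of variance at least $n+\rho_{0,t}^2M^2$. Similarly, $e_{i,t+1}$ contains the fresh noise $\rho_t\tilde N_{i,t}$. By Eqs.~\eqref{eq:coord} and~\eqref{eq:window},
\[
\sum_{t<k}\big(M^2\rho_{0,t}^2+(m-1)\rho_t^2\big)\le4kC .
\]
The Cauchy--Schwarz inequality now gives $\sum_{t<k}|a_t|\lesssim k\sqrt C\,n^{-3/2}\lesssim C^{3/2}n^{-5/2}$.

If $\sum_{t<k}|a_t|\le1/2$, then every product of distinct factors $1-a_t$ is at least $1/2$, so $\E x_t^2\ge tn/4$. Summing gives $\sum_{t\le k}\E x_t^2\ge k^2n/8>4kC$, contradicting Eq.~\eqref{eq:window}. Therefore $C^{3/2}\gtrsim n^{5/2}$.
\end{proof}

\section{Solving the alignment problem with one deviant}

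\subsection{Algorithm Amplify}

The second distributed algorithm lets the group follow the deviant. Its parameters are integers $\ell\ge1$ and $J\ge0$, and a gain $g\ge0$. Time is divided into \emph{stages} of $\ell$ rounds, and an \emph{epoch} consists of $J+1$ stages. The deviant never moves. Each regular agent runs Algorithm~\ref{alg:amp}, in which the register $b$ stores its deliberate displacement.

\begin{algorithm}[ht]
$b\leftarrow0$\;
\ForEach{epoch}{
  \For{$j=1,\dots,J+1$}{
    Take $\ell$ measurements without moving, and let $y$ be their average divided by $c$\;
    \lIf{$j\le J$}{$b\leftarrow g\,(b+y)$}
    \lElse{$b\leftarrow0$}
    In the round of the last of these measurements, move by $y+b$\;
  }
}
\caption{Amplify$(\ell,J,g)$}\label{alg:amp}
\end{algorithm}

Define
\[
\Gamma=\frac1n\Big(J+1+\sum_{r=1}^J(J+1-r)g^r\Big),\qquad s^2=\frac{\sigma^2}{\ell}+\ell\delta^2 .
\]
To first order, $\Gamma$ is the fraction of the gap $x$ that the group closes in one epoch.

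\begin{lemma}\label{lem:amp}
If $1/20\le\Gamma\le1/3$, then the cost of Amplify is $\lesssim(J+1)\ell D^2+n(1+g^2)s^2$.
\end{lemma}

\begin{proof}
Write $\|\cdot\|$ for the $L^2$ norm. In this proof, $x_j$ and $e_{i,j}$ denote values in the last round of stage $j$, before the move, and $b_{i,j}$ denotes the updated register. Define $\varepsilon_{i,j}$ by
\[
y_{i,j}=x_j/n-e_{i,j}+\varepsilon_{i,j}.
\]
Nobody moves between the measurements of one stage. By Eq.~\eqref{eq:coord} and $cm=n$, the error $\varepsilon_{i,j}$ therefore consists only of averaged measurement noise and of drift within the stage, and
\[
\|\tilde\varepsilon_{i,j}\|\le s,\qquad \|n\mean{\varepsilon_j}\|^2\le m\sigma^2/\ell+\ell D_*^2\le ns^2+\ell D^2 .
\]

\emph{The spread.} Number the stages consecutively across epochs. Let $\omega_{i,j}$ be the drift of Agent $i$ over the $\ell$ rounds that follow its move in stage $j$, so that $\|\tilde\omega_{i,j}\|\le s$. Then
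\[
e_{i,j+1}=e_{i,j}+\tilde y_{i,j}+\tilde b_{i,j}+\tilde\omega_{i,j}=\tilde b_{i,j}+\tilde\varepsilon_{i,j}+\tilde\omega_{i,j}.
\]
Consequently $\tilde b_{i,j+1}$ is either $0$ or
\[
g\big(\tilde b_{i,j}-e_{i,j+1}+\tilde\varepsilon_{i,j+1}\big)=g\big(\tilde\varepsilon_{i,j+1}-\tilde\varepsilon_{i,j}-\tilde\omega_{i,j}\big).
\]
Thus $\|\tilde b_{i,j+1}\|\le3gs$, and $\|e_i\|\le(3g+2)s$ in every round after the second stage.

\emph{The gap.} Number the stages of one epoch $1,\dots,J+1$, and let $J+2$ be the first stage of the next epoch. We have $\mean{b_j}=\sum_{h\le j}g^{j-h+1}\mean{y_h}$ for $j\le J$, and $\mean{b_{J+1}}=0$. Summing the average moves gives, for $j\le J+1$,
\begin{equation}\label{eq:gap}
x_{j+1}=x_1-\sum_{h\le j}\gamma_{h,j}\big(x_h+n\mean{\varepsilon_h}\big)+W_j,\qquad
\gamma_{h,j}=\frac1n\Big(1+\sum_{r=1}^{\min\{j,J\}-h+1}g^r\Big).
\end{equation}
Here $W_j$ is the drift of $x$ over $j\ell$ rounds. The coefficients are nonnegative and $\sum_{h\le j}\gamma_{h,j}\le\Gamma$, with equality for $j=J+1$. Hence the noise terms in Eq.~\eqref{eq:gap} have total norm at most
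\[
\xi=\sqrt{ns^2+\ell D^2}+D_*\sqrt{(J+1)\ell}.
\]
Let $R=\max_{j\le J+2}\|x_j-x_1\|$. Eq.~\eqref{eq:gap} gives $R\le\Gamma(\|x_1\|+R)+\xi$, so $R\le(\Gamma\|x_1\|+\xi)/(1-\Gamma)$. Taking $j=J+1$ and using $\Gamma/(1-\Gamma)\le1/2$, we obtain
\[
\|x_{J+2}\|\le(1-\Gamma)\|x_1\|+\Gamma R+\xi\le(1-\Gamma/2)\|x_1\|+3\xi/2 .
\]
Over successive epochs, the upper limit of $\|x_1\|$ is thus at most $60\xi$, and that of $R$ is $\lesssim\xi$. Within a stage $x$ changes only by drift, so the upper limit of $\|x\|$ over all rounds is $\lesssim\xi$.

Finally, $\Gamma\le1/3$ implies $J+1\le m$, so $\xi^2\lesssim ns^2+(J+1)\ell D^2$. The lemma follows from Eq.~\eqref{eq:coord}.
\end{proof}

\begin{proposition}\label{prop:upper}
$\Dist\lesssim B+F$.
\end{proposition}

\begin{proof}
Let $k$ attain the minimum in Eq.~\eqref{eq:BF}. If $n\ge20$ and $1\le J\le\lceil\ln n\rceil$, then $J+1\le n/4$. In this case there is a $g\ge0$ with $\Gamma=1/4$, and it satisfies $g^J\le n$. We use this gain whenever $n\ge20$.

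Suppose first that $n\ge20$ and $2k\le\ln n$. Take $\ell=1$ and $J=2k$. Then $s^2=\nu$ and $1+g^2\le1+n^{1/k}\le2(n^{1/k}-1)$, because $n^{1/k}\ge e^2$. By Lemma~\ref{lem:amp}, the cost is $\lesssim F$.

In all other cases, $k\gtrsim\ln n$. If $n\ge20$, take $J=\lceil\ln n\rceil$, so that $g\le e$. If $n<20$, take $J=g=0$, so that $\Gamma=1/n\in[1/20,1/3]$. Let $\ell=\min\{\lceil k/\ln n\rceil,\lceil\sigma/\delta\rceil\}$. Then $(J+1)\ell\lesssim k$, and
\[
ns^2\le n\sigma^2\Big(\frac{\ln n}k+\frac\delta\sigma\Big)+n\delta^2\Big(\frac\sigma\delta+1\Big)\le n\nu(n^{1/k}-1)+2B .
\]
Lemma~\ref{lem:amp} now gives a cost $\lesssim B+F$.
\end{proof}

\subsection{A speed limit for amplification}

We now show that a group with a small spread cannot quickly make a large move in response to recent events. We express this by running two independent executions from the same state, and proving that their averages stay close.

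It is convenient to work with an abstract system of $m$ agents and $h$ steps. Agent $i$ has a random \emph{seed}, and the seeds are mutually independent. In step $t$, the agent outputs a real number $a_{i,t}$ and then receives a real observation $o_{i,t}$. The output is an arbitrary measurable function of the agent's own seed and its own earlier observations.

Fix $v>0$. We measure how far the observations are from independent noisy samples of the average output by
\[
K=\sum_{t=1}^h\E\,\kappa_t,\qquad
\kappa_t=\KL\Big(\mathrm{Law}\big(o_t\mid\text{all seeds},o_1,\dots,o_{t-1}\big)\,\Big\|\,\calN\big(\mean{a_t}\one,vI\big)\Big).
\]
By convexity of relative entropy, conditioning on additional variables can only increase $K$.

Take two independent copies of the system, mark the second by primes, and define
\[
\Delta_t=\mean{a_t}-\mean{a'_t},\qquad S_t=\frac1m\sum_{i=1}^m(a_{i,t}-a'_{i,t})^2,\qquad
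w_t=\prod_{r\le t}\Big(1+\frac{4S_r}v\Big)^{-1},\quad w_0=1 .
\]

\begin{lemma}\label{lem:twin}
$\displaystyle\E\sum_{t=1}^hw_t\Delta_t^2\le\frac{v\,(1+8K)}m$.
\end{lemma}

\begin{proof}
We may assume $K<\infty$. Let $\bbP$ be the joint law of the seeds and observations of both copies. Let $\calF_t$ be generated by the seeds and by the observations before step $t$, in both copies.

\emph{A symmetric reference law.} Put $\mu_t=(\mean{a_t}+\mean{a'_t})/2$. Define a law $\bbQ$ with the same distribution of seeds and the same output functions, under which $o_t$ and $o'_t$ are independent $\calN(\mu_t\one,vI)$ vectors given $\calF_t$.

Exchanging the seed and all the observations of Agent $i$ between the two copies exchanges $a_{i,t}$ and $a'_{i,t}$ for every $t$. This leaves $\mu_t$, $S_t$ and $w_t$ unchanged. With respect to the law of the seeds and Lebesgue measure, the density of $\bbQ$ is proportional to
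\[
\prod_{i,t}\exp\Big(-\frac{(o_{i,t}-\mu_t)^2+(o'_{i,t}-\mu_t)^2}{2v}\Big).
\]
Hence $\bbQ$ is invariant under every such exchange.

Let $d_i=a_{i,t}-a'_{i,t}$ and $T_t=m\Delta_t^2/S_t=(\sum_id_i)^2/\sum_id_i^2$, with $T_t=0$ if $S_t=0$. Exchanging a uniformly random set of agents multiplies the $d_i$ by independent random signs $\epsilon_i$. For fixed $d\ne0$, the variable $U=\sum_i\epsilon_id_i/(\sum_id_i^2)^{1/2}$ satisfies $\E e^{\lambda U}\le e^{\lambda^2/2}$. With an independent standard Gaussian $\zeta$, this gives
\[
\E e^{U^2/4}=\E e^{\zeta U/\sqrt2}\le\E e^{\zeta^2/4}=\sqrt2 .
\]
Define $\pi_t=w_{t-1}-w_t=4S_tw_t/v$ for $t\le h$, and set $\pi_{h+1}=w_h$ and $T_{h+1}=0$. The $\pi_t$ are nonnegative, sum to one, and are invariant under exchanges. Therefore
\begin{equation}\label{eq:Q}
\E_\bbQ\sum_{t=1}^{h+1}\pi_te^{T_t/4}\le\sqrt2 .
\end{equation}

\emph{Returning to the true law.} Since $K<\infty$, the law $\bbP$ is absolutely continuous with respect to $\bbQ$. Let $L_t$ be the logarithm of $d\bbP/d\bbQ$ on $\calF_t$, so that $L_1=0$. The variables $\pi_t$ and $T_t$ are $\calF_t$-measurable, so Eq.~\eqref{eq:Q} implies $\E_\bbP\sum_t\pi_te^{T_t/4-L_t}\le\sqrt2$. We apply $e^y\ge1+y$, together with the identities
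\[
\frac{\pi_tT_t}4=\frac mv\,w_t\Delta_t^2\quad(t\le h),\qquad \sum_{t=1}^{h+1}\pi_tL_t=\sum_{t=1}^hw_t(L_{t+1}-L_t).
\]
As $\sqrt2-1\le1/2$, this yields
\begin{equation}\label{eq:P}
\frac mv\,\E_\bbP\sum_{t=1}^hw_t\Delta_t^2\le\frac12+\E_\bbP\sum_{t=1}^hw_t(L_{t+1}-L_t).
\end{equation}

Let $\beta_t=\E_\bbP(\mean{o_t}\mid\calF_t)-\mean{a_t}$. The relative entropy of any law with respect to $\calN(z,vI)$ is at least the squared distance between the two means divided by $2v$. Hence $m\beta_t^2/(2v)\le\kappa_t$. Since $\mean{a_t}-\mu_t=\Delta_t/2$, the relative entropy of the conditional law of $o_t$ with respect to $\calN(\mu_t\one,vI)$ equals
\[
\kappa_t+\frac{m\Delta_t^2}{8v}+\frac{m\Delta_t\beta_t}{2v}\ \le\ 2\kappa_t+\frac{m\Delta_t^2}{4v}.
\]
The same bound holds for the second copy, and the copies are independent. Thus
\begin{equation}\label{eq:incr}
\E_\bbP(L_{t+1}-L_t\mid\calF_t)\le2\kappa_t+2\kappa'_t+\frac{m\Delta_t^2}{2v}.
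\end{equation}
All terms in Eq.~\eqref{eq:P} are integrable, because $w_t\Delta_t^2\le w_tS_t\le v/4$ and the negative part of $L_{t+1}-L_t$ has conditional mean at most 1. Substituting Eq.~\eqref{eq:incr} into Eq.~\eqref{eq:P} and using $w_t\le1$, we get $\frac m{2v}\,\E_\bbP\sum_tw_t\Delta_t^2\le\frac12+4K$.
\end{proof}

The next lemma removes the weights. Let $Z_t=\frac1m\sum_i\tilde a_{i,t}^{\,2}$ be the spread of the outputs.

\begin{lemma}\label{lem:close}
If $\sum_{t\le h}\E Z_t\le hqv$ for some $q>0$, then
\[
\Pr\Big(\sum_{t=1}^h\Delta_t^2\ge v\Big)\le\frac1{10}+\frac{5(1+8K)(1+16q)^{10h}}m .
\]
\end{lemma}

\begin{proof}
Let $H_t=\prod_{r\le t}(1+4\Delta_r^2/v)^{-1}$ and $G=\prod_{r\le h}\big(1+8(Z_r+Z'_r)/v\big)$. From $S_t\le\Delta_t^2+2Z_t+2Z'_t$ we get $w_t\ge H_t/G$. The sum $\sum_t4\Delta_t^2H_t/v$ telescopes to $1-H_h$. By Lemma~\ref{lem:twin},
\[
\E\,\frac{1-H_h}G\le\frac{4(1+8K)}m .
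\]
Jensen's inequality gives $\E\ln G\le h\ln(1+16q)$. By Markov's inequality, $G\le(1+16q)^{10h}$ with probability at least $9/10$. If this holds and $\sum_t\Delta_t^2\ge v$, then $H_h\le1/5$, and so $(1-H_h)/G\ge\frac45(1+16q)^{-10h}$. A second application of Markov's inequality concludes the proof.
\end{proof}

\subsection{Optimality}

Together with Lemma~\ref{lem:DM} and Proposition~\ref{prop:upper}, the following proposition proves Theorem~\ref{thm:dist}. The idea is that in two independent copies of a window, the two deviants drift apart while the two groups stay close. In at least one of the copies, the deviant must then be far from its group.

\begin{proposition}\label{prop:lower}
$\Dist\gtrsim B+\min\{DM,F\}$.
\end{proposition}

\begin{proof}
Consider a distributed algorithm with finite cost $C\ge D^2$. By Theorem~\ref{thm:cent}, there is an absolute constant $c_0\in(0,1]$ such that
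\begin{equation}\label{eq:c0}
C\ge c_0\big(B+D\min\{M,\sqrt n\,\sigma\}\big).
\end{equation}
It remains to show that $C\gtrsim\min\{DM,F\}$.

We may assume that $n$ exceeds a suitable absolute constant. Indeed, for bounded $n$, the choice $k=\lceil\sqrt\nu/D\rceil$ and the inequality $n^{1/k}-1\le m/k$ give $F\lesssim D^2+D\sqrt\nu\lesssim B+D\sigma$, and then Eq.~\eqref{eq:c0} suffices.

Let $A\ge c_0^{-2}$ and $A'\ge1$ be absolute constants, to be chosen below, and put
\[
k=\lceil AC/D^2\rceil\le2AC/D^2,\qquad p=\frac C{n\nu}.
\]
We will show that at least one of the following inequalities holds:
\[
\text{(i)}\quad kC>M^2/100,\qquad\qquad\text{(ii)}\quad(1+A'p)^{42k}\ge n .
\]
Inequality (i) gives $C^2\ge D^2M^2/(200A)$. Inequality (ii) gives $F\le42kD^2+n\nu A'p\le(84A+A')C$. Either one proves the proposition.

Suppose that both fail. Fix a $k$-window, and run two independent copies of it from its fixed initial state. In the rest of the proof, the constants hidden in $\lesssim$ do not depend on $A$.

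\medskip\noindent\emph{Step 1: the regular agents form an abstract system.} The representation depends on which noise is larger.

\emph{Case $\delta\le\sigma$.} The seed of Agent $i$ is the sequence of its drifts in the window. There are $h=k+1$ steps, corresponding to $t=0,\dots,k$. We take $v=\sigma^2$ and
\[
a_{i,t}=c\,\theta_{i,t},\qquad o_{i,t}=Y_{i,t}+c\,\theta_{i,t}=\mean{a_t}+\frac{x_t}m+N_{i,t}.
\]
By induction on $t$, the seed and the earlier observations of Agent $i$ determine its earlier measurements and moves, and hence $a_{i,t}$. Given all drifts and all earlier measurement noises, the relative entropy of $o_t$ with respect to $\calN(\mean{a_t}\one,vI)$ is $x_t^2/(2m\sigma^2)$. Moreover, $Z_t=c^2V_t$. Since $v\ge\nu/2$, Eqs.~\eqref{eq:coord} and~\eqref{eq:window} give
\[
K\lesssim kp,\qquad \sum_t\E Z_t\lesssim kpv .
\]

\emph{Case $\delta>\sigma$.} Here Eq.~\eqref{eq:c0} gives $p\ge c_0/2$. The seed of Agent $i$ is the sequence of its measurement noises in the window. There are $h=k$ steps, corresponding to $t=0,\dots,k-1$. We take $v=c^2\delta^2\ge\nu/2$ and
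\[
a_{i,t}=c\,u_{i,t},\qquad o_{i,t}=\tb_{i,t+1}-\tb_{i,t}+c\,u_{i,t}=\mean{a_t}+\frac{x_{t+1}-x_t}m-c\tilde X_{i,t}.
\]
The initial stretch of Agent $i$ is a constant. By induction, its seed and its earlier observations determine its stretches and measurements up to round $t$, and hence $a_{i,t}$.

Condition on all measurement noises and on the drifts before round $t$. Then $x_{t+1}-x_t$ is Gaussian with variance $D_*^2\ge\delta^2/m$, and it is independent of $\tilde X_t$. The component of $o_t$ orthogonal to $\one$ has exactly the reference law. Its coordinate along the unit vector $\one/\sqrt m$ differs from the reference mean by $(x_{t+1}-x_t)/\sqrt m$. The formula for the relative entropy of two scalar Gaussians therefore gives
\[
\E\kappa_t\le\frac{\E(x_{t+1}-x_t)^2}{2mv}+\frac12\ln\frac{mv}{D_*^2}\le\frac{\E(x_{t+1}-x_t)^2}{2mv}+\ln n .
\]
Also $\tilde u_{i,t}=e_{i,t+1}-e_{i,t}-\tilde X_{i,t}$, so $\E Z_t\lesssim\E V_{t+1}+\E V_t+\delta^2$. Using Eq.~\eqref{eq:window} and $p\gtrsim1$, we obtain
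\[
K\lesssim kp\ln n,\qquad\sum_t\E Z_t\lesssim kpv .
\]

\medskip\noindent\emph{Step 2: the two groups stay close.} By Step 1 we can choose $A'$, independently of $A$, so that in both cases $8K\le A'kp\ln n$ and Lemma~\ref{lem:close} applies with $16q=A'p$. Let $\calG$ be the event $\sum_t\Delta_t^2<v$. We have $h\le2k$ and $1+8K\le(1+A'p)^k\ln n$. Since (ii) fails and $n$ is large,
\[
1-\Pr(\calG)\le\frac1{10}+\frac{5(1+A'p)^{21k}\ln n}m\le\frac1{10}+\frac{5\sqrt n\,\ln n}m\le\frac15 .
\]
We claim that
\begin{equation}\label{eq:groups}
\sum_{t=0}^k\E\big[(f_t-f'_t)^2\,1_\calG\big]\lesssim kC .
\end{equation}

If $\delta\le\sigma$, then $\Delta_t=c(f_t-f'_t)$, so the left side is at most $\sigma^2$. By Eq.~\eqref{eq:c0}, $kC\ge AC^2/D^2\ge\min\{M^2,n\sigma^2\}$. As (i) fails, this implies $kC\ge n\sigma^2$, which proves Eq.~\eqref{eq:groups}.

If $\delta>\sigma$, then $f_t-f'_t=\sum_{r<t}\Delta_r/c+\sum_{r<t}\big(\mean{X_r}-\mean{X'_r}\big)$. On $\calG$, the square of the first sum is at most $k\delta^2$. The second sum has variance at most $2k\delta^2/m$. So the left side of Eq.~\eqref{eq:groups} is $\lesssim k^2\delta^2$. Since $p\gtrsim1$ and (ii) fails, we have $k\lesssim\ln n$. Hence $k\delta^2\lesssim n\delta^2\lesssim C$, and Eq.~\eqref{eq:groups} follows again.

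\medskip\noindent\emph{Step 3: the two deviants drift apart.} Since (i) fails, Lemma~\ref{lem:blind} applies. We use it conditionally on the second copy, with $z=\theta'_{0,t}$. For each of the at least $k/2$ rounds $t\in[k/2,k]$, the events $\calG$ and $|\theta_{0,t}-\theta'_{0,t}|\ge D\sqrt k/4$ hold together with probability at least $\frac12-\frac15=\frac3{10}$. Since $\theta_0=x+f$, Eqs.~\eqref{eq:window} and~\eqref{eq:groups} give
\[
\frac{3D^2k^2}{320}\le\sum_{t=0}^k\E\big[(\theta_{0,t}-\theta'_{0,t})^2\,1_\calG\big]
\le2\sum_{t=0}^k\E(x_t-x'_t)^2+2\sum_{t=0}^k\E\big[(f_t-f'_t)^2\,1_\calG\big]\lesssim kC .
\]
As $D^2k\ge AC$, this bounds $A$ by an absolute constant. Choosing $A$ larger than that constant gives a contradiction.
\end{proof}

\subsection{The worst case}\label{sec:worst}

Let $\Lambda=\ln n/\ln\ln n$. We use three estimates of $F$:
\begin{align}
F&\ge2D\sqrt{n\nu\ln n},\label{eq:F0}\\
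F&\lesssim D^2\ln n+D\sqrt{n\nu\ln n},\label{eq:F1}\\
F&\lesssim\Lambda D^2+n\nu\sqrt{\ln n}.\label{eq:F2}
\end{align}
The first follows from $n^{1/k}-1\ge(\ln n)/k$. For the second, take $k=\lceil\ln n+\sqrt{n\nu\ln n}/D\rceil$, for which $n^{1/k}-1\le2(\ln n)/k$. For the third, take $k=\lceil2\Lambda\rceil$, for which $n^{1/k}\le\sqrt{\ln n}$.

\begin{proof}[Proof that $\Pi_1(n)\asymp\Lambda$]
If $M\le\sqrt n\,\sigma$, then Theorems~\ref{thm:cent} and~\ref{thm:dist} give $\Dist\lesssim\Cent$. Otherwise
\[
\Cent\gtrsim B+D\sqrt n\,\sigma\gtrsim B+D\sqrt{n\nu},
\]
because $D\sqrt n\,\delta\le B$. If $D\le\sqrt{n\nu}\,(\ln n)^{-1/4}$ we apply Eq.~\eqref{eq:F1}, and otherwise Eq.~\eqref{eq:F2}. In both cases
\[
F\lesssim\Lambda D^2+(\ln n)^{3/4}D\sqrt{n\nu}\lesssim\Lambda\cdot\Cent .
\]
Thus $\Pi_1(n)\lesssim\Lambda$.

In instance~\eqref{eq:hard}, we have $\Cent\asymp n$ and $DM=n^{5/2}\gtrsim n\Lambda$. If $k\ge\Lambda$, then $kD^2\ge n\Lambda$. If $k<\Lambda$, then $n^{1/k}-1\ge\ln n-1\gtrsim\Lambda$. Hence $F\gtrsim n\Lambda$, and Theorem~\ref{thm:dist} gives $\Dist/\Cent\gtrsim\Lambda$. This completes the proof of Theorem~\ref{thm:price}.
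\end{proof}

The two facts stated after Theorem~\ref{thm:dist} follow in the same way. If $\sigma=D=1$, $\delta\le1/\sqrt n$ and $M\ge n$, then $\Cent\asymp\sqrt n$, while Eqs.~\eqref{eq:F0} and~\eqref{eq:F1} give $\Dist\asymp\sqrt{n\ln n}$. If $D=\delta$, then Eq.~\eqref{eq:F1} gives $F\lesssim B$, so $\Dist\asymp\Cent$. The case $M=\sigma$ is covered by the first sentence of the last proof.

\section{Discussion and Future Work}

Among identical agents, sharing measurements does not improve alignment. We have shown that one agent with different noise levels makes sharing worth a factor of order $\ln n/\ln\ln n$ in the worst case, and that two such agents can make it worth any factor. The two gaps have different causes. With one deviant the group can still compensate, but it needs time to amplify what it collectively knows. With two, the group can no longer compensate, since only the deviants themselves can change the distance between them.

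We have not determined the leading constant of $\Pi_1(n)$. Our results also concern only the sum of mean-square stretches. The maximum over agents, or the expected absolute stretch used in~\cite{KV}, puts a different price on signalling and may lead to different answers. Another open problem is to extend Theorem~\ref{thm:dist} to populations in which every agent has its own noise levels.

Finally, Lemmas~\ref{lem:twin} and~\ref{lem:close} do not refer to the deviant or to the alignment objective. They apply to any population whose members observe their average action through approximately Gaussian noise. They may therefore be useful for other tasks in which a group must make a collective decision without dispersing.

\end{document}
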